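\documentclass[11pt,onecolumn]{IEEEtran}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\Re{\mathop{\rm Re}\nolimits}
\def\essinf{\mathop{\rm ess\,inf}}
\newcommand{\CF}{C_{\mathrm{FB}}}
\newcommand{\kF}{\kappa_{\mathrm{FB}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sm}{\mathcal{N}^+}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Dom}{\mathcal{D}}

\begin{document}

\title{Feedback Capacity of Stationary Gaussian Channels\\ in the Wideband Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order term of the feedback capacity at zero power is determined for every discrete-time stationary Gaussian noise whose spectral density is bounded away from zero. It is the minimum of a quadratic energy over probability measures on the frequencies where the noise is weakest. For smooth spectra, the kernel of this energy is the boundary Pick kernel of the whitening filter. This answers a question of Verd\'u recorded by Kim: feedback strictly increases the wideband slope for every positive nonwhite spectrum with a H\"older continuous derivative, but not for every Lipschitz spectrum. If a positive spectrum is four times continuously differentiable and has $m$ global minima, all nondegenerate, then the feedback capacity itself is found for all powers below a threshold that depends on the spectrum. It is attained by a Schalkwijk--Kailath filter with at most $m$ modes. In particular, for an open dense set of positive $C^4$ spectra, rational or not, the feedback capacity at low power is given exactly by one of two explicit formulas.
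\end{abstract}

\section{Introduction}

Let $\{Z_i\}$ be a real zero-mean stationary Gaussian process with power spectral density $S$. A message is sent over the channel $Y_i=X_i+Z_i$ with average input power at most $P$. We write $\CF(P)$ for the capacity when $X_i$ may depend on the message and on $Y_1,\ldots,Y_{i-1}$, and $C(P)$ for the capacity when it depends on the message only. Rates are in nats per channel use, and $\int g$ stands for $\int_{-\pi}^{\pi}g(e^{i\theta})\,d\theta/2\pi$.

The function $C$ is given by water-filling. Starting from the block formula of Cover and Pombra~\cite{CP}, Kim~\cite{Kim06,Kim10} proved that
\begin{equation}\label{eq:kim}
\CF(P)=\sup\Bigl\{\frac12\int\log\frac{S_V+|1+B|^2S}{S}\;:\;\int\bigl(S_V+|B|^2S\bigr)\le P\Bigr\},
\end{equation}
where $S_V\ge0$ and $B$ is a strictly causal filter. He solved this problem in closed form for first-order autoregressive moving average (ARMA) noise.

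We study \eqref{eq:kim} for general spectra at low power. Throughout the paper we assume that
\[
N:=\essinf S>0 .
\]
Both capacities equal $P/2N$ to first order~\cite{Dembo}, so feedback does not lower the minimum energy per bit. The bandwidth needed to approach that minimum is governed by the next term~\cite{Verdu}. Put
\begin{equation}\label{eq:kappa}
\kF=\lim_{P\downarrow0}\frac{4N^2}{P^2}\Bigl(\frac{P}{2N}-\CF(P)\Bigr)\in[1,\infty],
\end{equation}
and define $\kappa$ in the same way from $C$. The existence of the limit is part of what we prove. A channel with noise level $N$ on a fraction $W$ of the band, and unusable elsewhere, has $\kappa=1/W$. Thus $1/\kF$ is an effective bandwidth, and $2/\kF$ is the wideband slope of \cite{Verdu} in b/s/Hz/(3\,dB).

Without feedback, the effective bandwidth is the measure of the set $\{S=N\}$, which is usually zero. Verd\'u asked whether feedback does better. The question is recorded in the concluding remarks of \cite{Kim06}, where a positive answer is announced for rational spectra, without a proof or a value. The same remarks ask whether the resemblance of \eqref{eq:kim} to Nevanlinna--Pick interpolation can be made precise.

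Our first result, Theorem~\ref{thm:main}, determines $\kF$ for every integrable $S$ with $N>0$. To state its form for smooth spectra, let $H$ be the outer function with $|H|^2=S$ and $H(0)>0$, and let $\varphi=-\arg H$ be the phase of the whitening filter $1/H$. If $S$ has a H\"older continuous derivative, then (Theorem~\ref{thm:pick})
\begin{equation}\label{eq:sine}
\kF=\min_\nu\iint D(\theta,t)\,d\nu(\theta)\,d\nu(t),\qquad
D(\theta,t)=\frac{\sin\bigl(\varphi(\theta)-\varphi(t)+\frac{\theta-t}{2}\bigr)}{\sin\frac{\theta-t}{2}},
\end{equation}
where $\nu$ ranges over the probability measures on $\{S=N\}$. On the diagonal, $D(\theta,\theta)=1+2\tau(\theta)$, where
\begin{equation}\label{eq:tau}
\tau(\theta)=\int_{-\pi}^{\pi}\frac{\log\bigl(S(e^{it})/N\bigr)}{|e^{it}-e^{i\theta}|^2}\,\frac{dt}{2\pi}
\end{equation}
is the group delay of the whitening filter at the minimum $\theta$. So with feedback, a single frequency is worth a band of width $1/(1+2\tau)$.

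This has a direct meaning for spectral efficiency. Let the energy per bit exceed its minimum by the factor $1+\delta$. For a smooth spectrum with nondegenerate minima, the best rate is of order $\delta^{3/2}$ without feedback and is asymptotic to $\delta/\kF$ with feedback. The ratio is unbounded as $\delta\to0$, although at equal power feedback can at most double the capacity~\cite{CP}.

Our second result, Theorem~\ref{thm:exact}, is not asymptotic. Suppose that $S\in C^4$ has $m$ global minima, all nondegenerate. Below a positive power threshold, the solution of \eqref{eq:kim} then has $S_V=0$ and at most $m$ modes. For example, if the only minimum is at $\theta=0$, then
\begin{equation}\label{eq:introone}
\CF(P)=-\log x,\qquad Px^2=(1-x^2)H(x)^2 .
\end{equation}
This is Kim's ARMA(1) formula with an arbitrary smooth $H$ in place of a first-order one. A second formula covers a pair of minima $\pm\theta_0$. The two cases, with \eqref{eq:introone} reflected for a minimum at $\pi$, form an open dense set of positive $C^4$ spectra.

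Most earlier exact results concern rational spectra. Butman~\cite{Butman} adapted the scheme of Schalkwijk and Kailath~\cite{SK} to autoregressive noise, and Elia~\cite{Elia} related its multidimensional versions to feedback stabilization. For ARMA noise, Liu and Han~\cite{LH} reduced \eqref{eq:kim} to polynomial equations. Gattami~\cite{Gattami} and Sabag, Kostina, and Hassibi~\cite{SKH} gave finite convex programs, and a recent preprint~\cite{Hermite} uses Hermite interpolation. Su, Han, and Shamai~\cite{SHS} computed the best rate of a second-order scheme for autoregressive noise and showed that it can beat every first-order scheme, which refutes a form of Butman's conjecture. In our result the number of modes is bounded by the number of minima, whatever the order of the noise.

Derpich and {\O}stergaard~\cite{DO} found a gap in Kim's argument for dropping $S_V$ from \eqref{eq:kim}. Fay and Sabag~\cite{FS} repaired it for rational spectra, and Su, Xu, and Han~\cite{SXH} showed that dropping $S_V$ never changes the supremum. We keep $S_V$ throughout and rely on none of these arguments.

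Section~\ref{sec:prelim} introduces the energy form, and Section~\ref{sec:nofb} treats the channel without feedback. Section~\ref{sec:main} proves the general formula for $\kF$, which is evaluated in Section~\ref{sec:pick}. Section~\ref{sec:exact} contains the exact capacity theorem.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Hardy Spaces and Cauchy Transforms}

We identify $\theta$ with $z=e^{i\theta}$ and write $|A|$ for the normalized measure of a subset of the circle. Norms and inner products are those of $L^2$. The projections onto the Hardy space $H^2$ and onto $H^2_-=L^2\ominus H^2$ are $\Pi_+$ and $\Pi_-$. A \emph{Schur function} is an analytic function bounded by $1$ on the unit disc.

The Smirnov class $\Sm$ consists of the quotients of bounded analytic functions with outer denominator. We use the following standard facts~\cite{Duren}. The class $\Sm$ is an algebra, contains every $H^p$, is closed under division by outer functions, and satisfies $\Sm\cap L^2=H^2$. Analytic functions with positive real part are outer. For a finite complex measure $\nu$ on the circle, the Cauchy transform
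\[
f_\nu(z)=\int k_\zeta(z)\,d\nu(\zeta),\qquad k_a(z)=\frac1{1-\bar az},
\]
belongs to $\Sm$.

By Herglotz's theorem, the Cauchy transforms of probability measures form the class
\[
\Cl=\{f\text{ analytic on the disc}: f(0)=1,\ \Re f>1/2\},
\]
which is convex and compact under locally uniform convergence. Each $f=f_\nu\in\Cl$ can be written as $1/(1-\vartheta)$, where $\vartheta$ is a Schur function with $\vartheta(0)=0$. The density of the absolutely continuous part of $\nu$ is
\begin{equation}\label{eq:ac}
2\Re f-1=\frac{1-|\vartheta|^2}{|1-\vartheta|^2}.
\end{equation}
For $0<r<1$, we define the \emph{truncation} of $f$ by
\begin{equation}\label{eq:trunc}
f^{[r]}=\frac1{1-r\vartheta}=q_rf,\qquad q_r=\frac{1-\vartheta}{1-r\vartheta}.
\end{equation}
It is a bounded member of $\Cl$. The multiplier $q_r$ is outer, satisfies $|q_r|\le2$, and tends to $1$ almost everywhere as $r\to1$.

\subsection{Feedback Schemes and Interpolation}

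A \emph{scheme} is a pair $(S_V,B)$ in which $S_V\ge0$ is even and integrable, and $BH\in zH^2$ has real Taylor coefficients. Its \emph{rate} and \emph{power} are the two integral expressions in \eqref{eq:kim}. The only coding theorem we need is the following.

\begin{lemma}[Kim {\cite[Theorem 3.2 and Appendix A]{Kim10}}]\label{lem:kim}
If $N>0$, then $\CF(P)$ is the supremum of the rates of the schemes with power at most $P$, and the supremum is attained.
\end{lemma}

The version in \cite{Kim06} takes the supremum over polynomial filters, which gives the same value. Indeed, polynomial multiples of $H$ are dense in $H^2$, and the rate is continuous in $BH$ once a small constant is added to $S_V$.

Let $\mathbf a=\{a_1,\ldots,a_n\}$ be a set of distinct nonzero points of the open disc that is closed under conjugation. Define
\begin{equation}\label{eq:Pa}
R(\mathbf a)=\sum_j\log\frac1{|a_j|},\qquad
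P(\mathbf a)=\mathbf u^*\Gamma^{-1}\mathbf u,\qquad
u_j=\frac{H(a_j)}{a_j},\quad\Gamma_{ij}=\frac1{1-a_i\bar a_j}.
\end{equation}
The filter in the next lemma is the familiar stationary form of the Schalkwijk--Kailath scheme with $n$ modes; compare \cite{Elia,Kim10,LH}.

\begin{lemma}\label{lem:interp}
We have $\CF(P(\mathbf a))\ge R(\mathbf a)$. Every scheme for which $1+B$ vanishes on $\mathbf a$ has power at least $P(\mathbf a)$.
\end{lemma}

\begin{proof}
Write $BH=z\xi$. Then $1+B$ vanishes on $\mathbf a$ if and only if $\xi(a_j)=-u_j$ for all $j$. The solution of least norm lies in the span of the $k_{a_j}$, has real coefficients, and has squared norm $P(\mathbf a)$. For this solution, Jensen's formula gives $\int\log|1+B|\ge R(\mathbf a)$.
\end{proof}

\subsection{The Energy Form}

Define
\[
s(z)=\frac{\sqrt N\,z}{H(z)},\qquad \Delta=\sqrt{1-|s|^2}=\sqrt{1-N/S},\qquad E=\{S=N\}.
\]
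Then $s$ is a Schur function with real coefficients and $s(0)=0$. The \emph{energy} of $f\in\Sm$ is
\begin{equation}\label{eq:energy}
\En(f)=\inf_{g\in\Sm}\int\bigl(\Delta^2|f|^2+|\bar sf-g|^2\bigr)\in[0,\infty].
\end{equation}
It is finite exactly on the linear space $\Dom$ of those $f$ for which $\Delta f\in L^2$ and $\bar sf-h\in\Sm$ for some $h\in H^2_-$. This $h$ is unique, because $\Sm\cap H^2_-=\{0\}$. Hence
\[
Jf:=(\Delta f,h)\in L^2\oplus H^2_-
\]
is linear on $\Dom$, and $\En(f)=\|Jf\|^2$. For $f\in H^2$, we have $h=\Pi_-(\bar sf)$ and
\begin{equation}\label{eq:H2energy}
\En(f)=\|f\|^2-\|\Pi_+(\bar sf)\|^2 .
\end{equation}
On $H^2$, this is the form underlying the de Branges--Rovnyak space of $s$~\cite{Sarason}, and $J$ is a version of the Sz.-Nagy--Foia\c{s} model~\cite{NF}. We need it for Cauchy transforms of singular measures, which lie outside $H^2$.

\begin{lemma}[Approximation]\label{lem:approx}
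If $f\in\Dom$ and $q\in H^\infty$, then $qf\in\Dom$. If $f\in\Cl\cap\Dom$, then $Jf^{[r]}\to Jf$ in norm as $r\to1$.
\end{lemma}

\begin{proof}
Since $\bar sqf-qh\in\Sm$, we have $J(qf)=(q\Delta f,\Pi_-(qh))$. Take $q=q_r$ and use dominated convergence.
\end{proof}

\begin{lemma}[Closedness]\label{lem:closed}
Let $f_n\in\Cl$ converge locally uniformly to $f$, and suppose that $L=\liminf\En(f_n)<\infty$. Then $\En(f)\le L$, and $\Delta f_n\to\Delta f$ weakly in $L^2$ along a subsequence.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\En(f_n)\to L$ and $Jf_n$ has a weak limit $(g,h)$. It suffices to show that $f\in\Dom$ and $Jf=(g,h)$. By Mazur's lemma, we may replace $f_n$ by convex combinations of the tails of the sequence and assume that $Jf_n=(\Delta f_n,h_n)$ converges in norm.

Let $q^{(n)}$ and $q$ be the multipliers in \eqref{eq:trunc} for $f_n$ and $f$, with $r=1/2$. The functions $q^{(n)}$ and $q^{(n)}f_n$ are bounded by $2$ and converge pointwise in the disc. They therefore converge weak$^*$ in $L^\infty$, to $q$ and $qf$ respectively. Consequently $q^{(n)}\Delta f_n$ converges weakly both to $qg$ and to $q\Delta f$, so $g=\Delta f$.

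Likewise, the functions $\bar sq^{(n)}f_n-q^{(n)}h_n$ belong to $\Sm\cap L^2=H^2$ and converge weakly to $q(\bar sf-h)$. This limit is thus in $H^2$. Since $q$ is outer, $\bar sf-h\in\Sm$.
\end{proof}

Dividing $S$ and $P$ by $N$ changes neither capacity. We therefore take $N=1$ in all proofs below.

\section{The Nonfeedback Slope Revisited}\label{sec:nofb}

Let $\lambda$ be the water level at power $P$, so that $P=\int(\lambda-S)^+$ and $C'(P)=1/(2\lambda)$. Then
\[
(\lambda-1)\,|E|\le P\le(\lambda-1)\,|\{S<\lambda\}| .
\]
As $P\to0$, we have $\lambda\to1$ and $(\lambda-1)/P\to1/|E|$. Integration of $C'$ gives
\begin{equation}\label{eq:nofb}
\frac{C(P)}{P}\to\frac12,\qquad \kappa=\frac1{|E|}.
\end{equation}

For comparison with the feedback case, note that $1/|E|$ is the infimum of $\|p\|^2$ over the probability densities $p$ that vanish off $E$. Here $p$ is the input spectrum divided by $P$. The Cauchy transform of a density $p\in L^2$ is $f=\Pi_+p$, and $2\|f\|^2-1=\|p\|^2$. Since $\bar sH^2_-\subset H^2_-$, formula \eqref{eq:H2energy} gives
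\begin{equation}\label{eq:density}
2\En(f)-1=\|p\|^2-2\|\Pi_+(\bar sp)\|^2 .
\end{equation}
The subtracted term will turn out to be the effect of feedback. The difference can remain finite when $p$ concentrates at a point and both terms diverge.

\section{Variational Characterization of the Feedback Slope}\label{sec:main}

Call a probability measure on the circle \emph{admissible} if its absolutely continuous part is carried by $E$. No condition is placed on its singular part.

\begin{theorem}\label{thm:main}
Let $S$ be any spectral density with $N=\essinf S>0$. Then the limit \eqref{eq:kappa} exists in $[1,\infty]$, and
\[
\kF=\min_{\nu\ \mathrm{admissible}}\bigl(2\En(f_\nu)-1\bigr).
\]
\end{theorem}

Both halves of the proof use the same change of variables. Fix $0<r<1$ and put $\varepsilon=(1-r^2)/r$. The formula $b=(r-\vartheta)/(1-r\vartheta)$ is a bijection from the Schur functions with $\vartheta(0)=0$ onto the Schur functions with $b(0)=r$. Set
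\[
f=\frac1{1-r\vartheta},\qquad w=\frac{1-|b|^2}{\varepsilon^2}.
\]
Then
\begin{equation}\label{eq:dict}
b=\frac1r-\varepsilon f,\qquad 2\Re f-1=(1-r^2)(|f|^2+w),\qquad \int(|f|^2+w)=\frac1{1-r^2}.
\end{equation}
The first identity is immediate. The second follows by taking squared moduli, and the third by integration.

The converse rests on the following inequality, which holds at every power.

\begin{lemma}\label{lem:converse}
Let $N=1$. Suppose that a scheme has power at most $P$ and rate $R>0$, and put
\[
r=e^{-R},\qquad Q=\frac1{1-r^2}-\frac1P .
\]
Then there is a Schur function $\vartheta$ with $\vartheta(0)=0$ such that $f=1/(1-r\vartheta)$ satisfies
\begin{equation}\label{eq:converse}
1\le\En(f)\le Q,\qquad \int\Delta^2(2\Re f-1)\le(1-r^2)Q .
\end{equation}
\end{lemma}

\begin{proof}
Write $B=s\xi$, so that $\xi\in H^2$ and $\|\xi\|^2+\int S_V\le P$. Let $G\in H^2$ be the outer function with
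\[
|G|^2=|1+B|^2+|s|^2S_V,\qquad G(0)=1/r .
\]
Then $b=(1+B)/G$ is a Schur function with $b(0)=r$. (This factorization also appears in \cite[Lemma 3.2]{SXH}.) Let $\vartheta$, $f$, and $w$ correspond to $b$, and note that $|s|^2S_V=\varepsilon^2w|G|^2$.

On the circle, $G=(1+B)\bar b+|s|^2S_V/\bar G$. Integrating this identity and subtracting $\int\bar b=r$ gives
\[
\varepsilon=\langle\xi,\Pi_+(\bar sb)\rangle+\int\frac{|s|^2S_V}{\bar G}.
\]
Since $s(0)=0$, we have $\Pi_+\bar s=0$, and hence $\Pi_+(\bar sb)=-\varepsilon\Pi_+(\bar sf)$. The last integrand has modulus $\varepsilon|s|\sqrt{wS_V}$. The Cauchy--Schwarz inequality, \eqref{eq:H2energy}, and \eqref{eq:dict} now give
\[
\frac1P\le\|\Pi_+(\bar sf)\|^2+\int|s|^2w=\frac1{1-r^2}-\En(f)-\int\Delta^2w .
\]
Thus $\En(f)+\int\Delta^2w\le Q$. Because $\En(f)\ge\int\Delta^2|f|^2$, both upper bounds in \eqref{eq:converse} follow. Finally,
\[
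\|\Pi_+(\bar sf)\|^2=\|\Pi_+(\bar s(f-1))\|^2\le\|f\|^2-1,
\]
so $\En(f)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa(P)=4(P/2-\CF(P))/P^2$.

\emph{Converse.} Apply Lemma~\ref{lem:converse} to an optimal scheme, so that $R=\CF(P)$. The inequality $Q\ge1$ says that $R\le\frac12\log(1+P)$. Together with $\CF\ge C$ and \eqref{eq:nofb}, this gives $R/P\to1/2$. Since $1/(1-e^{-2R})=1/(2R)+1/2+O(R)$, we get
\[
2Q-1=\frac{P}{2R}\,\kappa(P)+O(P).
\]

Suppose that $L=\liminf_{P\to0}\kappa(P)$ is finite. By \eqref{eq:converse}, there are $f_n\in\Cl$ with
\[
\limsup_n\,\bigl(2\En(f_n)-1\bigr)\le L,\qquad\int\Delta^2(2\Re f_n-1)\to0 .
\]
A subsequence converges locally uniformly to some $f_\nu\in\Cl$. Lemma~\ref{lem:closed} gives $2\En(f_\nu)-1\le L$. Testing the weak convergence in that lemma against $\Delta$ gives $\int\Delta^2(2\Re f_\nu-1)=0$. By \eqref{eq:ac}, $\nu$ is admissible.

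It remains to prove that
\begin{equation}\label{eq:goal}
\limsup_{P\to0}\kappa(P)\le2\En(f_\nu)-1
\end{equation}
for every admissible $\nu$ of finite energy. This will also show that the limit exists and that the minimum is attained.

\emph{Construction of a scheme.} The reflection $\theta\mapsto-\theta$ preserves admissibility and energy, and the energy is convex. We may therefore assume that $\nu$ is even. Then $f_\nu=1/(1-\vartheta)$ has real coefficients, and $|\vartheta|=1$ almost everywhere off $E$.

For $r<1$, let $f=f_\nu^{[r]}$, $b$, and $w$ be as in \eqref{eq:dict}, and let $h=\Pi_-(\bar sf)$. The function $w$ vanishes off $E$. As $r\to1$, we have $b\to1$ almost everywhere. By Lemma~\ref{lem:approx}, $\Delta f$ and $h$ converge in $L^2$, and $\En(f)\to\En:=\En(f_\nu)$.

Put $c=\varepsilon/r=r^{-2}-1$, and consider the scheme
\[
\xi=-c\,\Pi_+(\bar sf),\qquad B=s\xi,\qquad S_V=c^2w .
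\]
By \eqref{eq:H2energy} and \eqref{eq:dict}, its power is
\begin{equation}\label{eq:power}
c^2\Bigl(\frac1{1-r^2}-\En(f)\Bigr)=c-(\En-1)c^2+o(c^2).
\end{equation}

To compute the rate, define
\[
v=f-1-s\,\Pi_+(\bar sf)=\Delta^2f+sh-1\in zH^2 .
\]
As $r\to1$, $v$ converges in norm to some $v_*\in zH^2$. We have $1+B=(b+\varepsilon v)/r$. Since $|s|=1$ wherever $w\neq0$, we also have $|s|^2S_V=(1-|b|^2)/r^2$. Therefore
\begin{equation}\label{eq:y}
|1+B|^2+|s|^2S_V=\frac{1+y}{r^2},\qquad y=2\varepsilon\Re(\bar bv)+\varepsilon^2|v|^2 .
\end{equation}
Moreover, $\langle v,b\rangle=-\varepsilon\langle v,f\rangle=-\varepsilon(\En(f)-1)$, so
\begin{equation}\label{eq:inty}
\int y=\varepsilon^2\bigl(\|v_*\|^2-2(\En-1)\bigr)+o(\varepsilon^2).
\end{equation}

\emph{The exceptional set.} The logarithm of \eqref{eq:y} may be very negative on the set $A=\{\varepsilon|v|>1/4\}$, so we modify the scheme there. As $r\to1$, the functions $|v|^2$, $|\Delta f|^2$, and $|h|^2$ are uniformly integrable, and $|A|\to0$. Hence
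\[
|A|\le16\varepsilon^2\int_A|v|^2=o(\varepsilon^2),\qquad \int_A|y|\le9\varepsilon^2\int_A|v|^2=o(\varepsilon^2).
\]
Add $|\xi|^2$ to $S_V$ on $A'=A\cap\{|1+B|<1/2\}$. On this set, $1/2\le|B|\le3/2$. After the change, the left side of \eqref{eq:y} is therefore at least $1/4$ on all of $A$. Since $\xi=-c(\bar sf-h)$, the added power is
\[
\int_{A'}\bigl(|B|^2+\Delta^2|\xi|^2\bigr)\le\frac94|A|+2c^2\int_A\bigl(|\Delta f|^2+|h|^2\bigr)=o(c^2).
\]
So the right side of \eqref{eq:power} still gives the power.

\emph{The rate.} Off $A$, we have $y\ge-1/2$ and $|\log(1+y)-y|\le y^2\le6\varepsilon^2|v|^2$. Also, $y/\varepsilon\to2\Re v_*$ in measure. Vitali's theorem gives
\[
\frac1{\varepsilon^2}\int_{A^c}\bigl(\log(1+y)-y\bigr)\to-2\int(\Re v_*)^2=-\|v_*\|^2,
\]
where the last equality holds because $\int v_*^2=0$. This cancels the first term in \eqref{eq:inty}. Since $\varepsilon\sim c$, the rate of the modified scheme is at least
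\begin{equation}\label{eq:rate}
\tfrac12\log(1+c)-(\En-1)c^2+o(c^2).
\end{equation}

Finally, fix $\eta>0$, and for small $P$ take $c=P+(\En-1-\eta)P^2$. By \eqref{eq:power}, the power is at most $P$. By \eqref{eq:rate},
\[
\CF(P)\ge\frac P2-\frac{2\En-1+2\eta}{4}P^2+o(P^2).
\]
Letting $\eta\to0$ proves \eqref{eq:goal}.
\end{proof}

\section{The Pick Kernel and Explicit Slopes}\label{sec:pick}

For $|a|<1$, we have $\Pi_+(\bar sk_a)=\overline{s(a)}k_a$. It follows that
\begin{equation}\label{eq:pick}
Jk_a=\bigl(\Delta k_a,\,(\bar s-\overline{s(a)})k_a\bigr),\qquad
\langle Jk_a,Jk_{a'}\rangle=K(a',a):=\frac{1-s(a')\overline{s(a)}}{1-a'\bar a}.
\end{equation}
This is the Pick kernel of $s$. To evaluate Theorem~\ref{thm:main}, we let $a$ and $a'$ tend to the circle.

Let $E_*$ be the closed set of points in every neighborhood of which $\essinf S=N$. Let $T=\{\theta:\tau(\theta)<\infty\}\subset E_*$, with $\tau$ as in \eqref{eq:tau}.

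\begin{lemma}\label{lem:atoms}
\emph{(i)} An admissible measure of finite energy is carried by $E_*$.

\emph{(ii)} For $\zeta=e^{i\theta}$, we have $\En(k_\zeta)=1+\tau(\theta)$. If $\theta\in T$, then $s$ has a radial limit $s(\zeta)=e^{i(\theta+\varphi(\theta))}$ of modulus one. The formulas \eqref{eq:pick} remain valid for points of $T$, with $K(\zeta,\zeta)=1+\tau(\theta)$.
\end{lemma}

\begin{proof}
(i) Let $\chi\ge0$ be a smooth function supported in an arc on which $\Delta$ is essentially bounded away from zero. Then $\chi f_\nu\in L^2$, and $\chi\nu$ is singular by admissibility. For almost every $z$ on the circle,
\[
f_{\chi\nu}(z)-\chi(z)f_\nu(z)=\lim_{\rho\to1}\int\frac{\chi(\zeta)-\chi(z)}{1-\rho z\bar\zeta}\,d\nu(\zeta).
\]
This is bounded, because $|1-\rho z\bar\zeta|\ge|z-\zeta|/2$. Hence $f_{\chi\nu}\in\Sm\cap L^2=H^2$. The positive measure $\chi\nu$ thus has square-summable Fourier coefficients. Being singular, it vanishes.

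(ii) The Poisson formula for $\log|H|$ reads
\begin{equation}\label{eq:poisson}
|s(r\zeta)|^2=r^2\exp\Bigl(-(1-r^2)\int\frac{\log S}{|z-r\zeta|^2}\Bigr).
\end{equation}
As $r\uparrow1$, the function $r/|z-r\zeta|^2$ increases to $1/|z-\zeta|^2$. Hence $K(r\zeta,r\zeta)\to1+\tau(\theta)$, whether or not this is finite. Since $k_{r\zeta}=k_\zeta^{[r]}$, Lemmas~\ref{lem:approx} and \ref{lem:closed} show that $k_\zeta\in\Dom$ if and only if $\theta\in T$, and that $Jk_{r\zeta}\to Jk_\zeta$ in that case. The unimodular radial limit exists by the Julia--Carath\'eodory theorem~\cite{Sarason}. Now pass to the limit in \eqref{eq:pick}.
\end{proof}

\begin{theorem}\label{thm:pick}
Let $N>0$. Suppose that $E_*$ is finite, or that $S$ has a H\"older continuous derivative. Then $\kF$ is given by \eqref{eq:sine}, with $\nu$ ranging over the probability measures on $T$, and with $\kF=\infty$ if $T$ is empty. In the second case, $T=\{S=N\}$.
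\end{theorem}

\begin{proof}
A trigonometric identity gives $2\Re K(e^{i\theta},e^{it})-1=D(\theta,t)$ on $T\times T$. In both cases, every probability measure on $T$ is admissible. So it suffices to show that admissible measures of finite energy are carried by $T$, and that measures on $T$ satisfy
\begin{equation}\label{eq:double}
\En(f_\nu)=\iint K\,d\nu\,d\nu .
\end{equation}

Suppose that $E_*$ is finite. By Lemma~\ref{lem:atoms}(i), an admissible measure of finite energy has the form $\sum_j\nu_j\delta_{\zeta_j}$ with $\nu_j>0$. Let $q$ be a polynomial equal to $1$ at $\zeta_j$ and to $0$ at the other atoms. Then $qf_\nu-\nu_jk_{\zeta_j}$ is a polynomial, so $k_{\zeta_j}\in\Dom$ by Lemma~\ref{lem:approx}. Hence $\zeta_j\in T$. Formula \eqref{eq:double} follows from the linearity of $J$.

Now suppose that $S\in C^{1,\alpha}$ with $0<\alpha<1$. Near a point $\theta\in E$, we have $\log S(e^{it})=O(|t-\theta|^{1+\alpha})$. Hence $T=E=E_*$. By Privalov's theorem, $s$ is continuously differentiable on the closed disc. For distinct $\zeta,\zeta'\in E$,
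\[
K(\zeta',\zeta)=\frac{\zeta}{s(\zeta)}\cdot\frac{s(\zeta)-s(\zeta')}{\zeta-\zeta'} .
\]
The continuous extension of this function to the diagonal is $\zeta s'(\zeta)/s(\zeta)$. This number is real, because $|s|$ is maximal at $\zeta$, and so it equals $\lim_rK(r\zeta,r\zeta)$. Thus $K$ is continuous on $E\times E$, and $\tau=\varphi'$ on $E$.

Consequently $\zeta\mapsto Jk_\zeta$ is continuous on $E$, and the vector $\int Jk_\zeta\,d\nu(\zeta)$ has squared norm $\iint K\,d\nu\,d\nu$. Its first component is $\Delta f_\nu$. By dominated convergence along radii, as in Lemma~\ref{lem:atoms}(i), its second component is $\bar sf_\nu-f_{\bar s\nu}$. Since $f_{\bar s\nu}\in\Sm$, the vector equals $Jf_\nu$.
\end{proof}

In particular, if $E_*$ is the single point $\theta_0\in\{0,\pi\}$, then $\kF=1+2\tau(\theta_0)$. If $E_*=T=\{\pm\theta_0\}$ with $0<\theta_0<\pi$, then symmetry and convexity give
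\[
\kF=\frac12+\tau(\theta_0)+\frac{\sin(\theta_0+2\varphi(\theta_0))}{2\sin\theta_0}.
\]
For $S=|1+\beta z|^{-2}$ with $0<|\beta|<1$, we obtain $\kF=(1+3|\beta|)/(1+|\beta|)$, in agreement with Kim's closed form.

We can now answer Verd\'u's question.

\begin{coro}\label{cor:verdu}
Let $S$ be nonwhite with $N>0$. Feedback strictly increases the wideband slope, that is, $\kF<\kappa$, whenever $|E|>0$ or $T\ne\emptyset$. This holds in particular if $S$ has a H\"older continuous derivative. If $E_*$ is finite, the condition $T\neq\emptyset$ is also necessary. For the Lipschitz spectrum $S=1+|\theta|$, $|\theta|\le\pi$, both slopes are zero.
\end{coro}

\begin{proof}
If $|E|=0$ and $\theta\in T$, then $\kF\le1+2\tau(\theta)<\infty=\kappa$.

If $0<|E|<1$, take $p=1_E/|E|$ in \eqref{eq:density}. We have $\Pi_+(\bar sp)\ne0$, since otherwise $sp$ would be a nonzero $H^2$ function vanishing on a set of positive measure. Hence $\kF<\|p\|^2=\kappa$.

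The other statements follow from Theorem~\ref{thm:pick}. For $S=1+|\theta|$, we have $E_*=\{0\}$ and $\tau(0)=\infty$.
\end{proof}

\begin{remark}
Singular continuous measures cannot be omitted from Theorem~\ref{thm:main}. Let $E$ be a middle-thirds Cantor set centered at $\theta=0$, and let $S=1+\mathrm{dist}(\theta,E)^{1/2}$. Then $|E|=0$. Also $T=\emptyset$, since every point of $E$ is near a gap of comparable size at every scale. On the other hand, $s$ is H\"older continuous with exponent $1/2$ on the closed disc. Thus $|K(\rho\zeta',\rho\zeta)|=O(|\zeta-\zeta'|^{-1/2})$ on $E\times E$, uniformly in $\rho<1$. This bound is integrable for the Cantor measure $\nu$. Lemma~\ref{lem:closed}, applied to the functions $f_\nu(\rho z)$, shows that $\kF<\infty$.
\end{remark}

When both slopes vanish, feedback can still change the order of the loss.

\begin{prop}\label{prop:cusp}
Suppose that $N=1$, $E_*=\{0\}$, and $S-1\sim a|\theta|^\gamma$ as $\theta\to0$, where $a>0$ and $0<\gamma<1$. Then
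\[
\frac P2-\CF(P)\sim\frac{a}{\cos(\pi\gamma/2)}\Bigl(\frac P2\Bigr)^{1+\gamma},
\]
whereas $P/2-C(P)$ is of order $P^{1+\gamma/(1+\gamma)}$.
\end{prop}

\begin{proof}
Without feedback, $P$ is of order $(\lambda-1)^{1+1/\gamma}$, and the claim follows as in Section~\ref{sec:nofb}.

Let $r=e^{-R}$, let $p_r=(1-r^2)/|z-r|^2$ be the Poisson kernel, and put $c_\gamma=1/\cos(\pi\gamma/2)$. For each $u>0$, we have $\int\min(|\theta|,u)^\gamma p_r\sim c_\gamma R^\gamma$ as $R\to0$. By Lemma~\ref{lem:interp}, the rate $R$ is achieved with power
\[
(e^{2R}-1)\exp\int p_r\log S=2R\bigl(1+(ac_\gamma+o(1))R^\gamma\bigr).
\]

For the converse, let $p=2\Re f-1$ with $f$ from Lemma~\ref{lem:converse}, so that $(1-r^2)/P\le1-\int\Delta^2p$. Since $p=\Re\frac{1+r\vartheta}{1-r\vartheta}$, Littlewood's subordination theorem~\cite{Duren} gives $\int(p-t)^+\le\int(p_r-t)^+$ for all $t$. For an arc $I$ centered at $0$, take $t$ to be the value of $p_r$ at its endpoints. Then
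\[
\int_Ip\le t|I|+\int(p_r-t)^+=\int_Ip_r .
\]
For each $a'<a$, there is $u>0$ with $\Delta^2\ge a'\min(|\theta|,u)^\gamma$. This minorant is nondecreasing in $|\theta|$, so $\int\Delta^2p\ge(a'c_\gamma+o(1))R^\gamma$. Hence $P\ge2R\bigl(1+(a'c_\gamma+o(1))R^\gamma\bigr)$. Let $a'\to a$ and solve for $R$.
\end{proof}

\section{Exact Capacity for Smooth Noise Spectra}\label{sec:exact}

For finitely many minima, Theorem~\ref{thm:pick} suggests using at most one mode near each of them. We show that, for smooth spectra with nondegenerate minima, this is exactly optimal on an interval of powers.

\begin{theorem}\label{thm:exact}
Let $S\in C^4$ be positive. Suppose that it attains its minimum at exactly $m$ points of the circle, with $S''>0$ at each. Then there is $P_0>0$ such that, for $0<P<P_0$, every optimal scheme has $S_V=0$, and
\begin{equation}\label{eq:exact}
\CF(P)=\max\{R(\mathbf a): P(\mathbf a)\le P\},
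\end{equation}
where the maximum is over the sets $\mathbf a$ in \eqref{eq:Pa} with at most $m$ points.
\end{theorem}

We begin with the optimality conditions. The first identity in \eqref{eq:kkt} below is Kim's orthogonality condition. When $S_V=0$, the condition on $M$ in the proof is his anticausality condition~\cite{Kim06}. We derive them directly, because $S_V=0$ is not yet known.

\begin{lemma}\label{lem:kkt}
Let $(S_V,B)$ be optimal at power $P>0$, with rate $R$. Put $F=(1+B)H$ and $S_Y=S_V+|F|^2$. Let $G$ be the outer function with $|G|^2=S_Y$ and $G(0)>0$, so that $b=F/G$ is a Schur function with $b(0)=e^{-R}$. Then there is $\lambda>0$ such that $\Phi:=S_Y-\lambda\ge0$ and $\Phi S_V=0$. Moreover, the Fourier coefficients satisfy
\begin{equation}\label{eq:kkt}
\widehat\Phi(k)=\widehat{\bar FH}(k),\qquad \widehat{\Phi b}(k)=\widehat{\bar GH}(k),\qquad k\ge1 .
\end{equation}
\end{lemma}

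\begin{proof}
In the variables $(S_Y,F)$, the schemes form the convex set defined by $F\in H+zH^2$ and $S_Y\ge|F|^2$. The rate is concave, and the power $\int S_Y-2\Re\langle F,H\rangle+\|H\|^2$ is affine. Hence $\CF$ is concave. Being nondecreasing and unbounded, it is strictly increasing, and it has a supergradient $1/(2\lambda)>0$ at $P$. The optimal scheme therefore maximizes
\[
\int(\lambda\log S_Y-S_Y)+2\Re\langle F,H\rangle
\]
over all schemes.

Pointwise maximization gives $S_Y=\max(|F|^2,\lambda)$, so $\Phi\ge0$ and $\Phi S_V=0$. The integrand then becomes $\ell(|F|^2)$, where $\ell$ is continuously differentiable with $\ell'(t)=-(1-\lambda/t)^+$. Differentiate in the direction $F+tz^k$, $k\ge1$. Since all Fourier coefficients involved are real, we find that
\[
M:=(1-\lambda/|F|^2)^+F=\Phi F/S_Y
\]
has the same coefficients of positive index as $H$.

Now $M\bar F=\Phi$ and $M\bar G=\Phi b$. The products $(M-H)\bar F$ and $(M-H)\bar G$ are conjugates of $H^1$ functions, so they have no coefficients of positive index. This proves \eqref{eq:kkt}.
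\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use the notation of Lemma~\ref{lem:kkt} and let $P\le1$. The implied constants depend only on $S$. The main point is that, although $b$ varies rapidly when $P$ is small, the product $\Phi b$ remains smooth.

\emph{Step 1: Two estimates in $C^2$.} The Sobolev space of functions with four derivatives in $L^2$ is a Banach algebra, is preserved by $\Pi_+$, and contains $\log S$. It therefore contains $H$. The Cauchy--Schwarz inequality gives, for $g\in H^2$ and $k\ge1$,
\begin{equation}\label{eq:smooth}
\bigl|\widehat{\bar gH}(k)\bigr|\le\|g\|\Bigl(\sum_{j\ge k}|\widehat H(j)|^2\Bigr)^{1/2}=O(\|g\|k^{-4}).
\end{equation}

We have $\|F-H\|\le\sqrt P$. By \eqref{eq:kkt} and \eqref{eq:smooth}, the $k$th coefficient of the real function $S_Y-S$ is $O(\sqrt P|k|^{-4})$ for $k\neq0$. Its mean is $\int S_V+\|F\|^2-\|H\|^2=O(\sqrt P)$. After a change on a null set, therefore,
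\begin{equation}\label{eq:C2a}
\|S_Y-S\|_{C^2}=O(\sqrt P).
\end{equation}
In particular, $G$ and $\Phi$ are uniformly bounded, and $\lambda\le\min S_Y\le1+O(\sqrt P)$. Also, $\widehat\Phi(k)=O(|k|^{-4})$ for $k\ne0$.

Since $R\le P/2$, we have $\|b-1\|^2\le2-2e^{-R}\le P$. It follows that $\|G-F\|=\|G(1-b)\|=O(\sqrt P)$. Consider $\Psi=\Phi(b-1)$, whose mean is $O(\sqrt P)$. For $k\ge1$, \eqref{eq:kkt} and \eqref{eq:smooth} with $g=G-F$ give $\widehat\Psi(k)=O(\sqrt Pk^{-4})$. Since $b-1$ is analytic,
\[
|\widehat\Psi(-k)|\le\|b-1\|\Bigl(\sum_{j\ge k}|\widehat\Phi(-j)|^2\Bigr)^{1/2}=O(\sqrt Pk^{-7/2}).
\]
These bounds remain summable after multiplication by $k^2$. Thus
\begin{equation}\label{eq:C2b}
\|\Phi b-\Phi\|_{C^2}=O(\sqrt P).
\end{equation}

\emph{Step 2: Signs.} Choose disjoint closed arcs $I_1,\ldots,I_m$, centered at the minima, on which $S''>0$. Let $I_j'$ be the concentric arcs of half the length. By \eqref{eq:C2a} and \eqref{eq:C2b}, for small $P$, the functions $\Phi$ and $\Re(\Phi b)$ are strictly convex on each $I_j$. Off $\bigcup I_j'$, they are bounded below by a positive constant independent of $P$.

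It follows that $\Phi$ has finitely many zeros. Hence $S_V=0$ almost everywhere, and $b$ is inner. It also follows that, up to a null set, $\Re b$ is negative on $n\le m$ arcs $(\alpha_j,\beta_j)$, at most one in each $I_j'$, and is positive elsewhere.

\emph{Step 3: The degree of $b$.} The function $g=(1+ib)/(1-ib)$ has positive real part in the disc. Its boundary values are $2i\Re b/|1-ib|^2$. The bounded harmonic function $\arg g$ therefore equals $-\pi/2$ on the $n$ arcs and $\pi/2$ elsewhere on the circle. These values determine $g$ up to a positive factor, and the formula for the harmonic measure of an arc gives
\[
g(z)=\mathrm{const}\cdot\prod_{j=1}^n\frac{e^{i\alpha_j}-z}{e^{i\beta_j}-z}.
\]
So $b$ is a Blaschke product of degree $n$. Its zeros $a_1,\ldots,a_n$ are closed under conjugation and satisfy $\prod|a_j|=e^{-R}$.

\emph{Step 4: The location of the zeros.} On the circle, $\arg b$ increases with derivative $\sum_j(1-|a_j|^2)/|z-a_j|^2$. This is at least $1$ at each point $a_j/|a_j|$. Off $\bigcup I_j'$, on the other hand, $b=1+\Psi/\Phi$ tends to $1$ in $C^1$ as $P\to0$. Hence the direction of each zero lies in one of the arcs $I_j'$.

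The moduli of the zeros are at least $e^{-R}$ and so tend to $1$. A zero with direction in $I_j'$ therefore contributes $2\pi-o(1)$ to the increase of $\arg b$ along $I_j$. Two such zeros would make $\Re b$ negative on two separate subarcs of $I_j$, contrary to Step 2. So there is at most one zero for each arc, and the zeros are distinct.

The function $1+B$ vanishes on $\mathbf a=\{a_1,\ldots,a_n\}$. Thus $R(\mathbf a)=\CF(P)$, and $P(\mathbf a)\le P$ by Lemma~\ref{lem:interp}. The same lemma gives the opposite inequality in \eqref{eq:exact}.
\end{proof}

\begin{coro}\label{cor:generic}
Let $S\in C^4$ be positive, with $S''>0$ at its global minima. The following statements hold for all sufficiently small $P>0$.

\emph{(i)} If the minimum is attained only at $z=\sigma\in\{1,-1\}$, then $\CF(P)=-\log x$, where $x$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:one}
Px^2=(1-x^2)H(\sigma x)^2 .
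\end{equation}

\emph{(ii)} If the minimum is attained only at $\pm\theta_0$, with $0<\theta_0<\pi$, then $\CF(P)=-2\log\rho$, where $\rho$ is the smallest number in $(0,1)$ for which
\begin{equation}\label{eq:two}
P=\frac{1-\rho^2}{2\rho^4\sin^2\theta}\Bigl(|1-a^2|^2|H(a)|^2-(1-\rho^2)\Re\bigl[(e^{-2i\theta}-\rho^2)H(a)^2\bigr]\Bigr)
\end{equation}
holds for some $a=\rho e^{i\theta}$ with $0<\theta<\pi$.

The spectra in \emph{(i)} and \emph{(ii)} together form an open dense subset of the positive even $C^4$ functions.
\end{coro}

\begin{proof}
Since $\CF$ is strictly increasing, the optimal set satisfies $P(\mathbf a)=P$.

In case (i), Step 4 and conjugation symmetry give $\mathbf a=\{\sigma x\}$, which yields \eqref{eq:one}. The function $(1-x^2)H(\sigma x)^2/x^2$ has a negative derivative near $x=1$ and is bounded away from zero elsewhere on $(0,1)$. So the root is unique for small $P$.

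In case (ii), choose the arcs $I_j$ to avoid $\pm1$. Then $\mathbf a=\{a,\bar a\}$. Inverting the $2\times2$ matrix $\Gamma$, with the identity $|1-a^2|^2=(1-\rho^2)^2+4\rho^2\sin^2\theta$, shows that $P(\mathbf a)$ is the right side of \eqref{eq:two}. A smaller $\rho$ would contradict Lemma~\ref{lem:interp}.

Openness follows from strict convexity near the minima, together with evenness. For density, let $\theta_0$ be a global minimum of a given spectrum. Add a small positive multiple of $(\cos\theta-\cos\theta_0)^2$ if $0<\theta_0<\pi$, and of $1-\cos(\theta-\theta_0)$ if $\theta_0\in\{0,\pi\}$.
\end{proof}

\begin{remark}
Steps 1--3 also apply to minima of finite orders $2k_1,\ldots,2k_m$, provided that $S\in C^{2q+2}$ with $q=\max k_j$. The estimates \eqref{eq:C2a} and \eqref{eq:C2b} then hold in $C^{2q}$. By Rolle's theorem, $\Phi$ and $\Re(\Phi b)$ have at most $2k_j$ zeros on $I_j$. At low power, therefore, $S_V=0$ and $b$ has degree at most $\sum k_j$. This covers every positive nonwhite real-analytic spectrum.
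\end{remark}

\section{Concluding Remarks}

For every spectrum bounded away from zero, the wideband slope with feedback is determined by the equilibrium problem of Theorem~\ref{thm:main}. For smooth spectra with nondegenerate minima, Theorem~\ref{thm:exact} gives the whole capacity function near zero power. We close with three questions that are not settled here.

\begin{enumerate}
\item Is the effective bandwidth $W=1/\kF$, when positive, available at every power? That is, do we always have
\[
\CF(P)\ge\frac W2\log\Bigl(1+\frac{P}{WN}\Bigr)\,?
\]
This holds when $E_*=\{0\}$. Indeed, let $x=e^{-R}$ and $\tau=\tau(0)$. The inequality $|z-x|\ge\frac{1+x}2|z-1|$ and \eqref{eq:poisson} give $H(x)^2\le Ne^{2\tau R}$. By Lemma~\ref{lem:interp}, the rate $R$ then needs power at most $2Ne^{R/W}\sinh R\le WN(e^{2R/W}-1)$.

\item The threshold $P_0$ comes from crude Sobolev estimates, and we make no claim beyond it. How does the number of modes change as the power grows? Lemma~\ref{lem:kkt} holds at all powers, so the sign changes of $\Re(\Phi b)$ may be a useful way to follow it.

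\item We have treated the discrete-time channel with noiseless feedback. Kim~\cite{Kim06} also asks which waveform channels this model represents. It would be interesting to know whether \eqref{eq:sine} persists in continuous time, with the group delay measured in seconds and the effective bandwidth in hertz.
\end{enumerate}

\end{document}
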